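\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{natbib,mathtools,amsthm,amssymb,enumerate,hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\tp}{{\scriptscriptstyle\mathsf{T}}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\ft}{\mathfrak{t}}
\DeclareMathOperator{\GL}{GL}
\DeclareMathOperator{\SO}{SO}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\pr}{pr}

\begin{document}
\title[Neural decompositions with fixed factors]{Toeplitz and LU decompositions of a neural network\\ with fixed factors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A product of copies of one matrix is only a power of that matrix. We show that with activations between the copies, such products approximate every continuous $f:\R^n\to\R^m$. For any continuous, piecewise $C^2$, nonaffine activation there is a single Toeplitz matrix $W$ such that $f\approx W\sigma_{k-1}W\cdots W\sigma_1W$ to arbitrary accuracy, up to padding and scaling the input and truncating and scaling the output. Only the depth, the biases, and the two scales depend on $f$. The same holds for a fixed pair of Hankel or triangular matrices. For sigmoid, tanh, softplus, and ELU, the matrix $W$ may be a convolution with a multiple of the kernel $(-1,1,1)$, and the width required is exactly the minimum width of fully connected networks, which is at most $m+n$. For ReLU it exceeds that minimum by at most one. When every layer may be rescaled, we also give necessary and sufficient conditions for an arbitrary set of weight matrices to reproduce all networks of the same width. These results strengthen a theorem of Liu, Jiao, and Lim.
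\end{abstract}
\maketitle

\section{Introduction}

Universal approximation theorems for deep narrow networks address two questions:
\begin{enumerate}[\upshape (i)]
\item \emph{structure:} how special may the weight matrices be?
\item \emph{width:} how small may they be?
\end{enumerate}
Our starting point is the following answer to the first.

\begin{theorem}[\citealp{LJL}]\label{thm:LJL}
Let $\sigma$ be uniformly continuous, nonpolynomial, and continuously differentiable with nonzero derivative at some point. Let $\Omega\subseteq\R^n$ be compact. Networks of width $m+n+1$ are dense in $C(\Omega,\R^m)$ even if their weight matrices must be all Toeplitz, all Hankel, or alternately upper and lower triangular.
\end{theorem}

For the second question, let $w_\sigma(n,m)$ be the least width at which unrestricted $\sigma$-activated networks are dense in $C(\Omega,\R^m)$ for every compact $\Omega\subseteq\R^n$. Let $\iota:\R^n\to\R^w$ append zeros and let $\pr:\R^w\to\R^m$ retain the first $m$ coordinates. Let $w_*(n,m)$ be the least $w\ge\max(n+1,m)$ for which the maps $\pr\circ\,\varphi\circ\iota$, with $\varphi$ a smooth diffeomorphism of $\R^w$, are dense in the same sense. They are then dense for all larger $w$ as well.

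\begin{theorem}[\citealp{HS,Johnson,Hwang}]\label{thm:width}
We have $\max(n+1,m)\le w_{\mathrm{ReLU}}(n,m)\le m+n$ and
\[
w_*(n,m)\le\min\{m+n,\ \max(2n+1,m)\}.
\]
Every continuous monotone $\sigma$ has $w_\sigma(n,m)\ge w_*(n,m)$.
\end{theorem}

For the last assertion with weakly monotone $\sigma$, see also \citet[Theorem~E.1]{RL} and \citet[Section~5]{CW}.

Theorem~\ref{thm:LJL} is proved by factoring each weight matrix of a general network into structured matrices. The factors therefore change from layer to layer and from one target function to another. We will show that they need not change at all.

Our main result, Theorem~\ref{thm:frozen}, applies to every continuous, piecewise $C^2$, nonaffine $\sigma$. It gives universal approximation with \emph{one Toeplitz matrix, chosen before the target and used in every layer}. There are also Hankel and triangular versions. The only trainable parameters are the biases, one input scale, and one output scale. The width is $w_*(n,m)\le m+n$ if $\sigma$ is not piecewise linear. For monotone $\sigma$ this is optimal for all $n$ and $m$, even among fully connected networks. If $\sigma$ is piecewise linear, the width is $w_{\mathrm{ReLU}}(n,m)+1\le m+n+1$.

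The mechanism is that an activation, linearized at different points in different coordinates, contributes a diagonal matrix controlled by the bias. This also lets us answer question (i) for arbitrary sets of matrices when each layer has a trainable scale. Theorem~\ref{thm:class} determines which sets reproduce all networks of the same width. For activations like GELU the answer depends only on zero patterns, and for activations like tanh it depends on the signs of minors of all orders. For ReLU the products of the matrices must themselves be dense, up to scale.

We treat matrices in Section~\ref{sec:linear}, networks with one scale per layer in Section~\ref{sec:scale}, and networks with fixed weights in Section~\ref{sec:frozen}. Costs are discussed in Section~\ref{sec:cost}.

\subsection{Prior works}

Five lines of work bear on our statements or proofs.

\subsubsection*{Structured weights:}
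The closest work is \citet{LJL}, which combines the factorizations of \citet{YL} with the linearization of activations in \citet{KL}. \citet{Chen} apply this method to scalar-plus-low-rank matrices, obtaining universality at width $m+n+2$ and a width-preserving simulation of general networks. \citet{RCG} prove $L^p$ universality of LU-decomposable leaky ReLU networks. For convolutional networks, \citet{Zhou} lets the width grow and \citet{HK} use several channels. All of these train the weights of every layer.

\subsubsection*{Minimum width:}
Beyond Theorem~\ref{thm:width}, \citet{YZZ} extend the bound $m+n$ to several variants of ReLU. \citet{CW} show that monotone activations need width $m+n$ when $m\le n$ and $n\in\{2,3,4,7,8\}$. These results concern unrestricted weights.

\subsubsection*{Frozen and shared weights:}
\citet{Williams} prove that training only the biases of a random network is universal when the width is allowed to grow. \citet{GRP} train normalization layers between frozen random matrices. \citet{ZLZ} repeat one ReLU block, chosen according to the target. In our main theorem a single structured matrix serves for all targets and accuracies.

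\subsubsection*{Matrix semigroups:}
\citet{HP} factor complex matrices into circulant and diagonal ones, with both kinds of factors free. Our Proposition~\ref{prop:words} adapts the method of invariant sets of flags due to \citet{ST}. For connected semigroups, \citet{CCSV} relate controllability to invariant cones in exterior powers. Our semigroups need not be connected, and we give a direct proof.

\subsubsection*{Flows and shears:}
Generating many maps from a few vector fields is a familiar idea in the control-theoretic study of networks; see \citet{DC}. In Lemma~\ref{lem:diffeo} we use a real form of the argument of \citet{And} and \citet{AL} that shears generate volume-preserving maps.

\subsection{Notations and conventions}

A network of depth $k$ and width $w$ is a map
\begin{equation}\label{eq:net}
\nu(x)=A_k\sigma_{k-1}A_{k-1}\cdots A_2\sigma_1A_1x+b_k,\qquad \sigma_i(x)\coloneqq\sigma(x+b_i),
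\end{equation}
whose hidden layers have size $w$; smaller layers are padded with zeros. Throughout, $w\ge2$ and $\sigma:\R\to\R$ is continuous and acts coordinatewise. Limits of maps are uniform on compact sets. Composition is continuous for this convergence, a fact that we use without comment.

A \emph{slope} of $\sigma$ is a value of $\sigma'$ at a point of differentiability. We call $\sigma$ \emph{saturating} if its slopes include an interval $(0,\delta)$ or $(-\delta,0)$. Examples are sigmoid, tanh, softplus, ELU, GELU, SiLU, and sine. The word \emph{piecewise} refers to finitely many pieces.

We write $e_i$ and $E_{ij}$ for the standard bases of $\R^w$ and $\R^{w\times w}$, $N=\sum_iE_{i,i+1}$ for the shift, and $J=\sum_iE_{i,w+1-i}$ for the reversal. If $A$ is Toeplitz, then $AJ$ and $JA$ are Hankel and $JAJ=A^\tp$. The group of positive diagonal matrices is $\cD$. The group of matrices of positive determinant is $\GL^+_w$; it is connected, and its closure contains every singular matrix. We write $|A|$ for the entrywise absolute value, $A[K,K']$ for the submatrix with rows $K$ and columns $K'$, and $u^2$ for the coordinatewise square of a vector.

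\section{Universal approximation with fixed factors}

\subsection{Fixed matrices, arbitrary diagonals}\label{sec:linear}

Let $S\subseteq\GL_w(\R)$. We call $S$ \emph{primitive} if some product $|A_1|\cdots|A_r|$ with $A_i\in S$ has no zero entry. We call $S$ \emph{$p$-balanced} if there are signs $s_A$, for $A\in S$, and $s_K$, for $p$-subsets $K\subseteq\{1,\dots,w\}$, such that
\begin{equation}\label{eq:bal}
s_As_Ks_{K'}\det A[K,K']\ge0\quad\text{for all }A,K,K'.
\end{equation}
We call $S$ \emph{mixing} if it is primitive and is not $p$-balanced for any $p=1,\dots,w-1$. A \emph{word} of length $r\ge0$ is a product
\begin{equation}\label{eq:word}
D_0A_1D_1\cdots A_rD_r,\qquad A_i\in S,\quad D_i\in\cD.
\end{equation}
Let $G_r$ be the set of values of these words and let $G=\bigcup_rG_r$, a semigroup.

\begin{lemma}[Words of full rank]\label{lem:rank}
If $S$ is primitive, there are $A_1,\dots,A_r\in S$ for which \eqref{eq:word}, as a function of $(D_0,\dots,D_r)$, is a submersion on a dense open subset of $\cD^{r+1}$.
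\end{lemma}
\begin{proof}
Let $\mathfrak d$ be the space of diagonal matrices. At a word with value $g$, the differential has image $Vg$, where
\[
V=\sum_{j=0}^rg_j\mathfrak dg_j^{-1},\qquad g_j=D_0A_1\cdots A_jD_j.
\]
Choose a word that maximizes $\dim V$. Prefixing a word with value $h$ produces a space containing $\mathfrak d+hVh^{-1}$. By maximality $\mathfrak d\subseteq hVh^{-1}$, so $V$ contains $V_0\coloneqq\sum_{h\in G}h^{-1}\mathfrak dh$.

For $h\in G$, the space $V_0$ is invariant under $X\mapsto h^{-1}Xh$, and hence under the inverse map. Since $V_0$ contains $\mathfrak d$ and is invariant under conjugation by $\cD$, it contains $E_{ij}$ whenever one of its members has a nonzero $(i,j)$ entry.

If $|A_1|\cdots|A_r|$ has no zero entry, every entry of \eqref{eq:word} is a nonzero polynomial in the $D_i$. So some $M\in G$ has no zero entry. Given $i,j$, choose $l$ with $(M^{-1})_{lj}\ne0$. Then $ME_{ll}M^{-1}\in V_0$ has a nonzero $(i,j)$ entry. Thus $V=\R^{w\times w}$. Finally, a polynomial map that is a submersion at one point is a submersion on a dense open set.
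\end{proof}

\begin{proposition}[Decomposition into words]\label{prop:words}
If $S$ is mixing, every matrix in $\GL_w^+$ is a word, of length bounded in terms of $S$.
\end{proposition}
\begin{proof}
Let $\cU$ be the union of the interiors of the $G_r$. It is open, it is nonempty by Lemma~\ref{lem:rank}, and $G\cU\cup\cU G\subseteq\cU$. Consider the action on complete flags $V_1\subset\dots\subset V_{w-1}$ in $\R^w$. Let $F_0$ be the standard flag and let $C$ be the closure of the open set $\cU F_0$. We will show that $C$ contains all flags, and deduce that $I\in\cU$.

Call a flag \emph{generic} if no Pl\"ucker coordinate of any $V_p$ vanishes. Generic flags form a dense open set, so they are dense in $C$. A generic flag has the form $XF_0$ with $X$ unit lower triangular, and $DXF_0=DXD^{-1}F_0$ for $D\in\cD$. As $t\to0^+$,
\begin{align}
DXD^{-1}&\to I&&\text{if }D=\diag(t,t^2,\dots,t^w),\label{eq:deg1}\\
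DXD^{-1}&\to I+cx_{p+1,p}E_{p+1,p}&&\text{if }D=\diag(t,\dots,t^p,ct^p,t^{p+2},\dots,t^w),\ c>0.\label{eq:deg2}
\end{align}
A nonempty closed $G$-invariant set of flags contains an open set $\cU F$, and hence a generic flag. By \eqref{eq:deg1} it contains $F_0$. So \emph{every such set contains $C$}.

A \emph{$p$-circle} is the set of flags obtained from one flag by varying $V_p$ alone. We claim that $C$ contains a $p$-circle for each $p$. Suppose this fails for some $p$, and let $\xi=(\xi_K)$ denote a Pl\"ucker vector of $V_p$. For $K=\{1,\dots,p\}$ and $K'=\{1,\dots,p-1,p+1\}$ we have $x_{p+1,p}=\xi_{K'}/\xi_K$. If this ratio took both signs on the generic flags of $C$, then by \eqref{eq:deg2} the $p$-circle through $F_0$ would lie in $C$. So its sign is constant. By relabeling coordinates, the same holds for any $K,K'$ with $|K\cap K'|=p-1$. Any two $p$-subsets are joined by a chain of such pairs. Hence there is a closed orthant
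\[
\mathcal O=\{\xi:s_K\xi_K\ge0\text{ for all }K\}
\]
such that $\xi\in\mathcal O\cup-\mathcal O$ for the generic flags of $C$, and by density for all flags of $C$.

Fix a generic flag of $C$ with $\xi\in\mathcal O$, and let $A\in S$. For $D\in\cD$, the vector $\Lambda^p(AD)\xi$ is nonzero and lies in $\mathcal O\cup-\mathcal O$. Since $\cD$ is connected, it lies in $s_A\mathcal O$ for a sign $s_A$ independent of $D$. Let the diagonal entries of $D$ equal $1$ on an arbitrary $p$-subset $K'$ and tend to $0$ elsewhere. In the limit $s_As_K\det A[K,K']\,\xi_{K'}\ge0$ for all $K$. This gives \eqref{eq:bal}, a contradiction, and proves the claim.

The union of the $p$-circles contained in $C$ is thus nonempty and $G$-invariant. It is closed because the map that forgets $V_p$ is open. So it equals $C$. In other words, $gF_0\in C$ implies $gg'F_0\in C$ whenever $g'$ is invertible and acts on two adjacent coordinates only. Such $g'$ generate $\GL_w(\R)$, so $C$ contains all flags.

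It follows that $\cU F_0$ meets the open set $\cU^{-1}F_0$, so $\cU$ contains an upper triangular matrix. Multiplying by an element of $\cD$ and squaring, we may take its diagonal entries to be $1$. After a perturbation its superdiagonal entries are nonzero, so it is similar to the companion matrix of $(z-1)^w$. This polynomial is a limit of real polynomials whose roots are distinct roots of unity. Hence $\cU$ contains a matrix of finite order, and $I\in\cU$.

A neighborhood of $I$ generates $\GL_w^+$ as a semigroup, so $\GL_w^+\subseteq\cU$. By compactness, finitely many $G_r$ cover $\SO(w)$. The singular value decomposition $\GL_w^+=\SO(w)\,\cD\,\SO(w)$ now bounds the length.
\end{proof}

We will use three explicit pairs, which are respectively Toeplitz, Hankel, and triangular. With $T\coloneqq I+N-N^\tp$, they are
\begin{equation}\label{eq:pairs}
(T_1,T_2)=(T,T),\qquad(TJ,TJ),\qquad(I+N,\ I-N^\tp).
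\end{equation}

\begin{lemma}[Three sparse pairs]\label{lem:pairs}
For each pair in \eqref{eq:pairs}, every $B\in\GL_w^+$ is a nonempty product of boundedly many matrices $D'T_2DT_1$ with $D,D'\in\cD$.
\end{lemma}
\begin{proof}
As $\det(T_2T_1)>0$, it suffices to show that $S=\{T_2DT_1:D\in\cD\}$ is mixing and apply Proposition~\ref{prop:words} to $B(T_2T_1)^{-1}$. Fix $p<w$, and let $K=\{1,\dots,p\}$ and $K'=\{1,\dots,p-1,p+1\}$. If $A$ is tridiagonal with superdiagonal $1$, subdiagonal $-1$, and positive leading principal minors $\Delta_0=1,\Delta_1,\dots$, then
\begin{equation}\label{eq:minors}
\det A[K,K']=\Delta_{p-1}>0,\qquad\det A[K',K]=-\Delta_{p-1}<0.
\end{equation}
Opposite signs of these two minors are incompatible with \eqref{eq:bal}. Also, $|A|$ is irreducible with a nonzero diagonal entry, and hence primitive. This settles the third pair, for which $T_2T_1=E_{11}+N-N^\tp$ has all $\Delta_j=1$.

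All principal minors of $T$ are positive because $T-I$ is skew-symmetric, so \eqref{eq:minors} applies to $T$. The first two pairs give $S=\{TDT\}$ and $S=\{TDT^\tp\}$. For generic $D$ these matrices have the zero pattern of $|T|^2$, so both sets are primitive. Let $D$ tend to the coordinate projection onto $K$. By the Cauchy--Binet formula, the $[K,K']$ and $[K',K]$ minors of $TDT$ eventually have opposite signs. This settles the first pair.

For the second pair, $TDT^\tp$ is positive definite, so \eqref{eq:bal} would force every $s_A=1$. But its $[K,K']$ minor tends to $\det T[K,K]\det T[K',K]<0$ in the same limit. It tends to $\det T[K,K']\det T[K',K']>0$ when $D$ tends to the projection onto $K'$. So no choice of $s_Ks_{K'}$ is possible.
\end{proof}

\subsection{Fixed structure, arbitrary scales}\label{sec:scale}

We begin with two simple observations. The first is the linearization of \citet{KL} and \citet{LJL}, with a separate base point in each coordinate.

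\begin{lemma}[Linearization and orientation]\label{lem:lin}\leavevmode
\begin{enumerate}[\upshape (i)]
\item Suppose each $D_j$ is a multiple of a diagonal matrix whose diagonal entries are slopes of $\sigma$. Then $x\mapsto A_rD_{r-1}A_{r-1}\cdots D_1A_1x+b$ is a limit of networks whose weights are multiples of $A_1,\dots,A_r$.
\item Let $n,m\le w$ and $\min(n,m)<w$. Any network $\R^n\to\R^m$ of width $w$ equals $\pr\circ\,\varphi\circ\iota$ for a network $\varphi$ of the same depth whose weights are $w\times w$ with nonnegative determinants.
\end{enumerate}
\end{lemma}
\begin{proof}
For (i), we have $h^{-1}[\sigma(a+hx)-\sigma(a)]\to\diag(\sigma'(a_1),\dots,\sigma'(a_w))x$ as $h\to0$. Absorb the scalars in the adjacent weights and the constants in the biases.

For (ii), pad the first and last weights with zeros, so that at least one of them is singular. If $P$ is a transposition matrix, replacing $(A_j,b_j,A_{j+1})$ by $(PA_j,Pb_j,A_{j+1}P)$ preserves the network and negates two adjacent determinants. Correct the signs one at a time, moving toward the singular matrix.
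\end{proof}

For $S\subseteq\R^{w\times w}$, an \emph{$S$-network} is a network $\R^w\to\R^w$ whose weights are scalar multiples of members of $S$. We call $S$ \emph{complete} for $\sigma$ if every network $\R^w\to\R^w$ of width $w$ is a limit of $S$-networks. This is equivalent to every invertible linear map being such a limit, since we may then substitute for each weight matrix. Let $S^\times$ be the set of invertible members of $S$.

\begin{theorem}[Decomposition with fixed factors I]\label{thm:class}
Let $S\subseteq\R^{w\times w}$ be nonempty.
\begin{enumerate}[\upshape (i)]
\item If $\sigma$ is $C^1$ and not monotone, then $S$ is complete if and only if $S^\times$ is primitive.
\item If $\sigma$ is monotone and saturating, then $S$ is complete if and only if $S^\times$ is mixing and, when $w$ is even, contains a matrix of negative determinant.
\item If $\sigma$ is ReLU, then $S$ is complete if and only if the scalar multiples of products of members of $S$ are dense in $\R^{w\times w}$.
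\end{enumerate}
\end{theorem}
\begin{proof}
Let $E=\diag(-1,1,\dots,1)$. For each $1\le p<w$, it has principal $p\times p$ minors of both signs.

We first prove sufficiency. In (iii) it is immediate from Lemma~\ref{lem:lin}(i). In (ii), that lemma allows all $D_j\in\cD$. Fix $A\in S^\times$, with $\det A<0$ if $w$ is even. By Proposition~\ref{prop:words}, every invertible matrix is one of $AgA$, $-AgA$, $A(Ag)A$ for a word $g$, so the lemma applies. In (i), the slopes fill a neighborhood of $0$, so the lemma allows all diagonal $D_j$. The set $S^\times\cup\{E\}$ is mixing. So for fixed $A\in S^\times$, every invertible matrix is $AgA$ or $A(Eg)A$ for a word $g$ in that set. Absorb the copies of $E$ in the diagonal factors.

For necessity, let $S$-networks $\nu_j$ converge to an invertible linear map $B$. A network with a singular weight factors continuously through $\R^{w-1}$. By the Borsuk--Ulam theorem it identifies two antipodal unit vectors. So for large $j$, all weights of $\nu_j$ are nonzero multiples of members of $S^\times$.

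If $S^\times$ is not primitive, each such $\nu_j$ has an output coordinate that is independent of some input coordinate. Along a subsequence these coordinates are the same, so $B$ has a zero entry. Since $B$ was arbitrary, primitivity is necessary.

Now let $\sigma$ be monotone. Mollifying $\sigma$ finely enough for each $j$, we may assume that $\nu_j$ is smooth and still converges to $B$. Its Jacobian is $cA_kD_{k-1}(x)\cdots D_1(x)A_1$, with $c\neq0$ constant, $A_i\in S^\times$, and $D_i(x)$ diagonal and nonnegative. Suppose $S^\times$ is $p$-balanced. By the Cauchy--Binet formula, along a subsequence there is one sign $s$ with
\[
s\,s_Ks_{K'}\det\nu_j'(x)[K,K']\ge0\quad\text{for all }x,K,K'.
\]
These inequalities pass to $B$. Indeed, suppose $\det B[K,K']\ne0$. Restrict $\nu_j$ to the unit ball of $\R^{K'}$ and keep the outputs in $K$. For large $j$, this map has Brouwer degree $\operatorname{sign}\det B[K,K']$ over values near $0$. Taking a regular value, we find a point where its Jacobian determinant has that sign. The choice $B=E$ now gives a contradiction for every $p<w$. If $w$ is even and $S^\times\subseteq\GL_w^+$, then $\det\nu_j'\ge0$, and the same degree argument again excludes $B=E$.

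Finally let $\sigma$ be ReLU and let $\nu$ have invertible weights with product $M$. On the set $\Xi$ of inputs at which all preactivations are positive, $\nu(x)=Mx+b$ for a fixed $b$. At any other input some hidden vector has a zero coordinate. So $\nu(\R^w\setminus\Xi)$ lies in finitely many Lipschitz images of hyperplanes and has measure zero.

Suppose $\lVert B^{-1}\nu(x)-x\rVert\le\eta<1$ for $\lVert x\rVert\le2$, and let $\lVert y\rVert\le1$. Brouwer's fixed point theorem, applied to $x\mapsto y+x-B^{-1}\nu(x)$, gives an $x$ with $\lVert x-y\rVert\le\eta$ and $\nu(x)=By$. For almost every $y$ this $x$ lies in $\Xi$. Hence $\lVert M^{-1}(By-b)-y\rVert\le\eta$ on the whole unit ball. Comparing $y$ and $-y$ shows that $M^{-1}B-I$ has operator norm at most $\eta$. Thus $B$ is a limit of such products $M$.
\end{proof}

For example, the single matrix $2I-N-N^\tp$ is complete for GELU. It is not complete for tanh, being $1$-balanced with alternating signs. No commuting family is complete for ReLU.

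Before fixing the scales too, we record a consequence of Lemma~\ref{lem:lin} that needs almost no regularity. Together with the theorem of \citet{KL}, it contains Theorem~\ref{thm:LJL}.

\begin{corollary}[Two diagonals]\label{cor:two}
Let $\sigma$ have a nonzero slope, let $n,m\le w$, and let $\min(n,m)<w$. Every network $\R^n\to\R^m$ of width $w$ is a limit of networks of width $w$ whose weights are Toeplitz, have at most two nonzero diagonals, and are alternately upper and lower triangular. It is also a limit of networks of width $w$ with Hankel weights having at most two nonzero antidiagonals.
\end{corollary}
\begin{proof}
Let $X$ range over $N$, $N^2$, and their transposes. Products of the matrices $I+tX$, $t\in\R$, approximate every $e^{tX}$. For $w\ge3$,
\[
[[N,N^\tp],N]=E_{12}+E_{w-1,w},\qquad[N^2,N^\tp]=E_{12}-E_{w-1,w},
\]
while $N=E_{12}$ for $w=2$. Also $[E_{1j},N]=E_{1,j+1}$ for $j<w$. So the Lie algebra generated by the $X$ contains all $E_{1j}$ and $E_{j1}$ with $j>1$, and equals $\mathfrak{sl}_w$. Positive multiples of the products are therefore dense in $\GL_w^+$. Insert copies of $I$ to make the factors alternate, or write each factor $A$ as $(AJ)J$, and apply Lemma~\ref{lem:lin}.
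\end{proof}

\subsection{Fixed weights, arbitrary biases}\label{sec:frozen}

Fix $W_1,W_2\in\R^{w\times w}$. A \emph{frozen network} is a network \eqref{eq:net} of odd depth $k\ge3$ with
\[
A_1=h\,W_1\iota,\qquad A_k=c\,\pr W_1,\qquad
A_i=\begin{cases}W_1&i\text{ odd},\\W_2&i\text{ even},\end{cases}\quad1<i<k,
\]
where $h,c\in\R$. The matrices $W_1\iota$ and $\pr W_1$ consist of the first $n$ columns and the first $m$ rows of $W_1$, so they inherit Toeplitz, Hankel, or triangular structure. A \emph{block} is a composition of one or more \emph{units}
\[
x\mapsto\sigma\bigl(W_2\sigma(W_1x+b)+b'\bigr)+b''.
\]
If $\Phi$ is a block, then $x\mapsto c\pr W_1\Phi(h\iota x)$ is a frozen network.

Since layers can no longer be rescaled, we will run the whole network at one small scale $h$. The required nonlinearity will come from accumulating second-order terms or, for piecewise linear $\sigma$, from a corner.

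In the next two lemmas we assume that $\sigma$ is $C^2$ with $\sigma'\sigma''\ne0$ on an open interval $\mathcal J$. Put $\hat\sigma_b(x)=\sigma(x+b)-\sigma(b)$. A block is \emph{regular} if its units have the form $\hat\sigma_{b'}W_2\hat\sigma_bW_1$, where $\sigma$ is $C^2$ with nonzero derivative near every entry of $b$ and $b'$. For invertible $W_1,W_2$, a regular block has an expansion
\[
\Phi(x)=g_\Phi\bigl(x+Q_\Phi(x)\bigr)+o(\lVert x\rVert^2),
\]
with $g_\Phi$ invertible and $Q_\Phi$ a homogeneous quadratic map. The chain rule gives
\begin{equation}\label{eq:chain}
g_{\Phi\circ\Psi}=g_\Phi g_\Psi,\qquad Q_{\Phi\circ\Psi}(x)=Q_\Psi(x)+g_\Psi^{-1}Q_\Phi(g_\Psi x).
\end{equation}
We call $(W_1,W_2)$ \emph{full} if $\det(W_2W_1)>0$ and every matrix in $\GL_w^+$ equals $g_\Phi$ for some regular block $\Phi$.

\begin{lemma}[A second-order term survives]\label{lem:bend}
Fix $T_1,T_2$. For all but at most one of the $\lambda$ for which $(W_1,W_2)=(\lambda T_1,\lambda T_2)$ is full, there are a regular block $\Phi$ and a vector $v$ with
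\begin{equation}\label{eq:bend}
g_\Phi=I,\qquad Q_\Phi(v)\notin\R v.
\end{equation}
\end{lemma}
\begin{proof}
Fix distinct $a_1,a_2\in\mathcal J$, and set $d_i=\sigma'(a_i)$ and $\kappa_i=\sigma''(a_i)/(2d_i)$. Then $d_1\ne d_2$ and $d_1d_2>0$. Define $\alpha,\beta$ by $\kappa_i=\alpha d_i+\beta$ for $i=1,2$. They are independent of $\lambda$ and are not both zero.

Write $Q\equiv Q'$ if $Q(x)-Q'(x)\in\R x$ for all $x$. Suppose the pair is full but \eqref{eq:bend} never holds, so that $g_\Phi=I$ implies $Q_\Phi\equiv0$. If $g_\Phi=g_{\Phi'}\in\GL_w^+$, follow both blocks by one whose linear part is $g_\Phi^{-1}$. Then \eqref{eq:chain} shows that $Q_\Phi\equiv Q_{\Phi'}$. Choose $\Psi$ with $g_\Psi=2I$ and let $R=Q_\Psi$. Comparing $\Phi\circ\Psi$ with $\Psi\circ\Phi$ gives
\begin{equation}\label{eq:cob}
Q_\Phi(x)+R(x)-g_\Phi^{-1}R(g_\Phi x)\in\R x\quad\text{whenever }g_\Phi\in\GL_w^+.
\end{equation}

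Let $\Phi$ be the unit in which all entries of $b$ equal $a_i$ and all entries of $b'$ equal $a_j$. With $M=W_2W_1$, $u=W_1x$, and $z=W_2u$, Taylor expansion gives
\[
g_\Phi=d_id_jM,\qquad MQ_\Phi(x)=\kappa_iW_2(u^2)+d_i\kappa_jz^2.
\]
Multiplying \eqref{eq:cob} by $M$, we obtain for all $i,j\in\{1,2\}$ that
\[
(\alpha d_i+\beta)W_2(u^2)+d_i(\alpha d_j+\beta)z^2+MR(x)-d_id_jR(z)\in\R z.
\]
The left side is a combination of $1$, $d_i$, and $d_id_j$, which are linearly independent functions of $(i,j)$. So the coefficient of $d_i$ lies in $\R z$. That is,
\[
\alpha T_2(u^2)+\lambda\beta(T_2u)^2\in\R\,T_2u\quad\text{for all }u.
\]
Suppose this holds for two values of $\lambda$. Not every vector is parallel to its coordinatewise square, so subtraction gives $\beta=0$, and then $\alpha=0$. This is a contradiction.
\end{proof}

\begin{lemma}[Approximation of diffeomorphisms]\label{lem:diffeo}
Suppose $(W_1,W_2)$ is full and some regular block satisfies \eqref{eq:bend}. Let $w>n$ and $w\ge m$. For every smooth diffeomorphism $\varphi$ of $\R^w$, the map $\pr\circ\,\varphi\circ\iota$ is a limit of frozen networks.
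\end{lemma}
\begin{proof}
Let $\cC$ consist of the continuous $F:\R^w\to\R^w$ with the following property: given a compact set and $\varepsilon>0$, for \emph{every} sufficiently small $h>0$ there is a block $\Psi$ such that $h^{-1}\Psi(hx)$ is within $\varepsilon$ of $F(x)$ on that set. Then $\cC$ is closed under limits and composition. By fullness and the freedom in $b''$, it contains all affine maps of nonnegative determinant.

\emph{Step 1: one shear.} Take $\Phi,v$ as in \eqref{eq:bend}. Choose $B\in\GL_w^+$ with $Be_1=v$ and $Be_2=\pm Q_\Phi(v)$. Let $B_\delta=B\diag(\delta,\delta^2,\dots,\delta^2)$. Since $Q_\Phi(B_\delta x)=\delta^2x_1^2Q_\Phi(v)+O(\delta^3)$,
\[
Q_\delta(x)\coloneqq B_\delta^{-1}Q_\Phi(B_\delta x)=\pm x_1^2e_2+O(\delta).
\]
Given a compact set and $\varepsilon>0$, fix $\delta>0$ so small that the time-one flow of $Q_\delta$ exists on a compact neighborhood of the set, and is within $\varepsilon$ of $x\pm x_1^2e_2$ there. Locally uniformly,
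\[
h^{-1}B_\delta^{-1}\Phi(hB_\delta x)=x+hQ_\delta(x)+o(h).
\]
By the convergence of Euler's method, the iterates $h^{-1}B_\delta^{-1}\Phi^{\lfloor1/h\rfloor}(hB_\delta x)$ converge to that flow, uniformly on the neighborhood. We may replace $B_\delta^{\pm1}\in\cC$ by rescaled blocks converging to them. Hence $x\mapsto x\pm x_1^2e_2$ belongs to $\cC$ for one choice of sign.

\emph{Step 2: all polynomial shears.} Let $\mathcal P$ be the set of univariate polynomials $P$ such that $x\mapsto x+tP(x_1)e_2$ belongs to $\cC$ for every $t\in\R$. It is a translation-invariant vector space. Conjugating Step~1 by diagonal matrices of positive determinant shows that it contains $x_1^2$. Conjugating by $\GL_w^+$ shows that for $P\in\mathcal P$, the set $\cC$ contains every shear
\begin{equation}\label{eq:shear}
x\mapsto x+P(\ell(x))u,\qquad\ell\text{ a linear form},\quad\ell(u)=0.
\end{equation}
For $P\in\mathcal P$, perform in succession the three shears
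\[
x_2\leftarrow x_2+qP(x_1),\qquad x_1\leftarrow x_1-tq^{-3}x_2^2,\qquad x_2\leftarrow x_2-qP(x_1).
\]
The first coordinate changes by $-tP(x_1)^2/q+O(q^{-2})$. So as $q\to\infty$, the composition tends to $x+tP(x_1)^2P'(x_1)e_2$, and $P^2P'\in\mathcal P$. Thus $\mathcal P$ contains polynomials of arbitrarily large degree. By taking finite differences, it contains all polynomials.

\emph{Step 3: volume-preserving embeddings.} Let $\Xi$ be an open box containing $0$ and let $\theta:\Xi\to\R^w$ be a smooth embedding with $\det\theta'=1$. We claim that members of $\cC$ approximate $\theta$ on any compact $\Xi_0\subseteq\Xi$. After composing with an affine map, assume $\theta(0)=0$ and $\theta'(0)=I$.

The maps $\theta_t(x)=\theta(tx)/t$, $0\le t\le1$, form a smooth path of volume-preserving embeddings from the identity to $\theta$. Their velocity field $X_t=(\partial_t\theta_t)\circ\theta_t^{-1}$ is divergence free on $\theta_t(\Xi)$, which is diffeomorphic to a box. By the Poincar\'e lemma, for each $t$ there are smooth functions $H_{ij}$ on this set with
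\[
X_t=\sum_{i<j}\bigl((\partial_jH_{ij})e_i-(\partial_iH_{ij})e_j\bigr).
\]
Take a compact tube around the trajectories of $\Xi_0$. Freeze $t$ on each interval of a fine partition of $[0,1]$, and approximate the corresponding $H_{ij}$ by polynomials, in $C^1$ on compact sets. This gives a field that is piecewise constant in $t$ and uniformly close to $X$ on the tube. As $X$ is Lipschitz there, Gronwall's inequality shows that the new time-one flow is close to $\theta$ on $\Xi_0$.

Every polynomial is a linear combination of powers of linear forms. The choice $H_{ij}=\ell^d$ contributes the field $d\,\ell(x)^{d-1}(\ell(e_j)e_i-\ell(e_i)e_j)$, whose flow consists of shears \eqref{eq:shear}. So on each time interval our field is a finite sum of fields with flows in $\cC$. The Lie--Trotter product formula proves the claim.

\emph{Step 4: general diffeomorphisms.} Since $w>n$, we may precompose $\varphi$ with the reflection of $x_w$ without changing $\varphi\circ\iota$. So assume $\det\varphi'>0$, and define
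\[
\chi(x)=\Bigl(x_1,\dots,x_{w-1},\int_0^{x_w}\det\varphi'(x_1,\dots,x_{w-1},s)\,ds\Bigr).
\]
This is a diffeomorphism onto an open set. It fixes the hyperplane $x_w=0$ pointwise, and $\det\chi'=\det\varphi'$. Given a compact $\Omega\subseteq\R^n$, the map $\theta=\varphi\circ\chi^{-1}$ is thus a volume-preserving embedding of a thin open box containing $0$ and $\iota(\Omega)$. It agrees with $\varphi$ on $\iota(\Omega)$. By Step~3, some $F\in\cC$ approximates $\varphi$ on $\iota(\Omega)$.

Apply this conclusion to $W_1^{-1}\varphi$ in place of $\varphi$. We obtain blocks $\Psi$ for which the frozen networks $h^{-1}\pr W_1\Psi(h\iota x)$ approximate $\pr\varphi(\iota x)$ on $\Omega$.
\end{proof}

For activations that do not saturate we need a different Toeplitz matrix. Let $Z=N+(-1)^{w+1}E_{w1}$. This matrix is orthogonal, and its eigenvalues are the $w$ distinct roots of $z^w=(-1)^{w+1}$. It therefore rotates $\lfloor w/2\rfloor$ orthogonal planes by distinct angles in $(0,\pi)$, and fixes a line if $w$ is odd. Let $\ft$ be the space of real skew-symmetric matrices commuting with $Z$. Then $\exp\ft$ is the torus of all rotations of these planes, and it contains $Z$. Its members are polynomials in $Z$, and hence are Toeplitz.

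The powers of $Z$ show that no entry of $e^Y$ vanishes identically on $\ft$. By analyticity and Kronecker's theorem, for almost every small $Y\in\ft$ the matrix $O=e^Y$ has these properties:
\begin{enumerate}[\upshape (a)]
\item it is orthogonal and Toeplitz, with no zero entry;
\item its leading principal minors are nonzero, so $O=LU$ with $L$ lower and $U$ upper triangular;
\item the positive powers of $O$, and those of $O^2$, are dense in $\exp\ft$.
\end{enumerate}
We fix such an $O$ for each $w$. The first limit in the next proof is the finite-dimensional form of the Zeno limit from quantum mechanics.

\begin{lemma}[A torus and a projection]\label{lem:proj}
Let $w\ge3$, $e=e_w$, $V=e^\perp$, and $\Pi=I-ee^\tp$. A closed semigroup of matrices containing $\exp\ft$, $\Pi$, and the positive multiples of $I$ contains $B\Pi$ for every linear $B:V\to V$ with $\det B\ge0$.
\end{lemma}
\begin{proof}
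Let $\Sigma$ consist of the $B\in\GL(V)$ with $B\Pi$ in the semigroup. By the Lie product formula,
\[
\mathfrak w\coloneqq\{X:e^{tX}\in\Sigma\text{ for all }t\ge0\}
\]
is a closed convex cone. The space $\mathfrak g=\mathfrak w\cap-\mathfrak w$ is the Lie algebra of the closed group $\Sigma\cap\Sigma^{-1}$, and it contains $I$. It suffices to show that $\mathfrak g=\mathfrak{gl}(V)$.

For $Y\in\ft$, let $\hat Y=\Pi Y|_V$. Since $(\Pi e^{tY/q}\Pi)^q\to e^{t\hat Y}\Pi$ as $q\to\infty$, we have $\hat Y\in\mathfrak g$. With $v=Ye\in V$ we also have
\[
\Pi e^{tY}\Pi e^{-tY}\Pi=\Pi-t^2vv^\tp+O(t^3).
\]
Taking $t=\sqrt{s/q}$ and $q$th powers gives $-vv^\tp\in\mathfrak w$. The vectors $Z^je$ span $\R^w$, so $Y\mapsto Ye$ is injective, and $V_1\coloneqq\ft e$ has dimension $\lfloor w/2\rfloor$.

We claim that the $\hat Y$ act irreducibly on $V$. For $w=3$, the choice $Y=Z-Z^\tp$ makes $\hat Y$ a quarter turn. Let $w\ge4$. As $\ft$ is commutative,
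\[
[\hat Y,\hat Y']=vv'^\tp-v'v^\tp,\qquad v=Ye,\quad v'=Y'e.
\]
Suppose an invariant subspace contains an $x$ whose projection $v'$ on $V_1$ is nonzero. Applying these brackets to $x$ shows that it contains every $v\in V_1$ orthogonal to $v'$. Applying them to a nonzero such $v$ shows that it contains $v'$ too, and hence all of $V_1$. Orthogonal complements of invariant subspaces are invariant. So it remains to show that an invariant $V'\subseteq V$ orthogonal to $V_1$ is zero. For $x\in V'$ we have $e^\tp Yx=0$, so $Yx=\hat Yx\in V'$. Thus $V'$ is invariant under $Z\in\exp\ft$. It is then orthogonal to all $Z^je$, which proves the claim.

The matrices $e^{\hat Y}$ generate a dense subgroup of a compact group $\mathcal K\subseteq\Sigma\cap\SO(V)$. Fix a unit vector $v\in V_1$ and let $P=vv^\tp$. By irreducibility, the average of $gPg^{-1}$ over $g\in\mathcal K$, being symmetric, is a multiple of $I$. A linear functional that is nonnegative on $\mathfrak w$ vanishes at $I$ and is nonpositive at each $gPg^{-1}$. It must therefore vanish at $P$. By the separation theorem $P\in\mathfrak w$, and so $P\in\mathfrak g$.

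The map $X\mapsto(I-P)XP$ is a spectral projection of $X\mapsto[P,X]$, so it preserves $\mathfrak g$. If $uv^\tp\in\mathfrak g$, applying this map to $[\hat Y,uv^\tp]$ gives $(I-P)(\hat Yu)v^\tp\in\mathfrak g$, and hence $(\hat Yu)v^\tp\in\mathfrak g$. The subspace $\{u:uv^\tp\in\mathfrak g\}$ is thus invariant and contains $v$, so it equals $V$. Likewise all $vu^\tp$ lie in $\mathfrak g$. Brackets of these matrices, together with $P$, span $\mathfrak{gl}(V)$.
\end{proof}

We can now prove our main result.

\begin{theorem}[Decomposition with fixed factors II]\label{thm:frozen}
Let $\sigma$ be continuous, piecewise $C^2$, and not affine. Let
\[
w\ge\begin{cases}
w_*(n,m)&\text{if $\sigma$ is not piecewise linear},\\
w_{\mathrm{ReLU}}(n,m)+1&\text{if $\sigma$ is piecewise linear}.
\end{cases}
\]
In particular, $w=m+n$ and $w=m+n+1$ are allowed in the respective cases. There are $W_1,W_2\in\R^{w\times w}$, depending only on $\sigma$ and $w$, such that for every compact $\Omega\subseteq\R^n$, every $f\in C(\R^n,\R^m)$, and every $\varepsilon>0$, some frozen network $\nu$ satisfies
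\[
\sup_{x\in\Omega}\;\lVert f(x)-\nu(x)\rVert<\varepsilon.
\]
We may require any one of the following:
\begin{enumerate}[\upshape (i)]
\item $W_1=W_2$ is Toeplitz;
\item $W_1$ and $W_2$ are Hankel, and are equal if $\sigma$ is not piecewise linear;
\item $W_1$ is upper triangular and $W_2$ is lower triangular.
\end{enumerate}
If $\sigma$ is saturating, we may take $W_i=\lambda T_i$ for any pair in \eqref{eq:pairs} and any sufficiently large $\lambda$.
\end{theorem}
\begin{proof}
Suppose first that $\sigma$ is not piecewise linear. Then $(\sigma')^2$ is nonconstant on one of its pieces, so an interval $\mathcal J$ as above exists. By Lemmas~\ref{lem:bend} and \ref{lem:diffeo} and the definition of $w_*$, it suffices to find $T_1,T_2$ of the required type such that $(\lambda T_1,\lambda T_2)$ is full for more than one $\lambda$.

\emph{Case 1: $\sigma$ is saturating.} Take a pair from \eqref{eq:pairs}. Shrink the interval $\pm(0,\delta)$ of slopes to exclude any slopes attained at the finitely many breakpoints. Then the linear parts of regular units include $\lambda^2D'T_2DT_1$ for all $D,D'$ with diagonal entries in $(0,\delta)$. By Lemma~\ref{lem:pairs}, every matrix in $\GL_w^+$ has a positive multiple that is a product of these.

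In particular $\lambda^{2r}\mu I$ is such a product, for some $r\ge1$ and $\mu>0$ independent of $\lambda$. For large $\lambda$ we have $\lambda^{2r}\mu>1$. Taking powers, and then shrinking one diagonal factor, produces every positive multiple of $I$. So the pair is full for all large $\lambda$. This also proves the last assertion of the theorem.

\emph{Case 2: $\sigma$ is any activation that is not piecewise linear.} Take
\[
(T_1,T_2)=(O,O),\qquad(JO,JO),\qquad\text{or }(U,L).
\]
In each case $M=T_2T_1\in\SO(w)$. Let $\lambda=1/\sigma'(a)$ with $a\in\mathcal J$; these values fill an interval. Since $\sigma''(a)\ne0$, the linear parts of regular units include $D'T_2DT_1$ for all $D,D'$ in some open neighborhood $\mathcal V=\mathcal V^{-1}$ of $I$ in $\cD$. Let $\Gamma$ be the semigroup that these matrices generate.

By (a), some $T_2DT_1$ with $D\in\mathcal V$ has no zero entry. Apply Lemma~\ref{lem:rank} to this one matrix, take the diagonal factors in $\mathcal V$, and multiply on the right by $M$. This shows that $\Gamma$ has an interior point $g$.

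The closure of $\Gamma$ contains $M^{-1}$, because $M$ is orthogonal. It therefore contains $D$ and $T_2DT_2^{-1}$ for all $D\in\mathcal V$. So it contains the inverse of each generator $D'(T_2DT_2^{-1})M$, and hence contains $g^{-1}$. For $\gamma\in\Gamma$ close to $g^{-1}$, the matrix $\gamma^{-1}$ is interior to $\Gamma$, and so is $I=\gamma\gamma^{-1}$. Thus $\Gamma\supseteq\GL_w^+$ and the pair is full.

\emph{Case 3: $\sigma$ is piecewise linear.} By Theorem~\ref{thm:width}, we have $w\ge n+2\ge3$ and $w>m$. Take
\[
(T_1,T_2)=(O,O),\qquad(JO,J),\qquad\text{or }(U,L),
\]
so that $M=T_2T_1$ is $O^2$ or $O$. Let $a$ be a corner of $\sigma$. Write its one-sided slopes as $\gamma$ and $\alpha\gamma$, where $\gamma\ne0$ and $-1\le\alpha<1$, and put $\tau(s)=\max(s,\alpha s)$. For $s$ in any given bounded set and all small $h$ of the appropriate sign,
\[
\sigma(a+hs)-\sigma(a)=h\gamma\,\tau(s).
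\]
Set $W_i=T_i/\gamma$. On a compact set, any block with activation $\tau$ and matrices $T_1,T_2$ then equals $(h\gamma)^{-1}\Phi(h\gamma x)$, for a block $\Phi$ with activation $\sigma$ and matrices $W_1,W_2$. So we may work with $\tau,T_1,T_2$.

Let $\cC$ now be the closure of the positive multiples of $\tau$-blocks. It is closed under composition because $\tau$ is positively homogeneous. On a compact set, adding a large bias and subtracting it afterwards makes $\tau$ act as the identity in any chosen coordinates. Hence $\cC$ contains $x\mapsto Mx+b$ and $\tau_i\circ M$, where $\tau_i$ applies $\tau$ to the $i$th coordinate only. By (c) it contains $\exp\ft$, including $M^{-1}$. It therefore contains all translations, all positive scalings, and all $\tau_i$.

Next, $\cC$ contains ReLU applied to any one coordinate. If $\alpha\ge0$, the iterates of $\tau$ converge to ReLU, as in \citet{YZZ}. If $\alpha<0$, apply $s\mapsto t+\tau(s-t)$ successively for $t=-q\eta,\dots,-\eta,0$. This fixes $[0,\infty)$ and, by induction, maps $[-q\eta,0]$ into $[0,\eta]$. Letting $\eta\to0^+$ and $q\eta\to\infty$ again gives ReLU.

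Applying ReLU to the last coordinate after a large negative translation shows that $\Pi\in\cC$. By Lemma~\ref{lem:proj}, it follows that $\varphi\circ\Pi\in\cC$ for every ReLU network $\varphi:V\to V$ of width $w-1$ whose weights have nonnegative determinants. Here we identify $V$ with $\R^{w-1}$.

The kernel of $\pr T_1$ contains $T_1^{-1}e_w$. The last coordinate of this vector is nonzero for each of our three choices of $T_1$. So $\pr T_1$ maps $V$ onto $\R^m$ and has a right inverse $B:\R^m\to V$. Choose a ReLU network $\psi$ of width $w-1$ within $\varepsilon/2$ of $f$ on $\Omega$. Since $n<w-1$, Lemma~\ref{lem:lin}(ii) gives $B\psi=\varphi\circ\Pi\circ\iota$ for a network $\varphi$ as above. Then $\psi=\pr T_1\circ(\varphi\circ\Pi)\circ\iota$ is a limit of frozen networks, as required.
\end{proof}

Multiplication by $T$ is convolution with the kernel $(-1,1,1)$, with stride one and zero padding. This gives a strengthening of the convolutional corollary of \citet{LJL}. As there, the bias may vary with position.

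\begin{corollary}[One kernel at the minimum width]\label{cor:cnn}
Let $\sigma$ be continuous, piecewise $C^2$, monotone, and saturating. Let $w\ge\max(n,m)$, and let $\lambda$ be sufficiently large in terms of $\sigma$ and $w$. Consider single-channel convolutional networks of width $w$ with the kernel $\lambda(-1,1,1)$ in every layer, whose input is scaled and padded and whose output is truncated and scaled. They are dense in $C(\Omega,\R^m)$ for every compact $\Omega\subseteq\R^n$ if and only if fully connected networks of width $w$ are.
\end{corollary}
\begin{proof}
They form a subset of the fully connected networks. Conversely, if the latter are dense, then $w\ge w_*(n,m)$ by Theorem~\ref{thm:width}, and Theorem~\ref{thm:frozen} applies with $W_1=W_2=\lambda T$.
\end{proof}

\section{Cost analysis}\label{sec:cost}

A hidden layer in Theorem~\ref{thm:LJL} has $2w-1$ trainable weights in the Toeplitz and Hankel cases, and $w(w+1)/2$ in the triangular case. In Theorem~\ref{thm:frozen} it has none, and a network of depth $k$ has $(k-1)w+m+2$ trainable parameters in total. With the pairs \eqref{eq:pairs}, a forward or backward pass through one layer takes $O(w)$ operations. However, we have not bounded the depth in Theorem~\ref{thm:frozen}, and its construction uses a very small input scale. We make no claim about numerical training.

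With one scale per layer the depth can be controlled.

\begin{proposition}[Depth with one scale per layer]
Let $\sigma$ be saturating, let $n,m\le w$, and let $\min(n,m)<w$. Every network $\R^n\to\R^m$ of width $w$ and depth $k$ is a limit of networks of width $w$ and depth $O(kw)$ whose weights are alternately multiples of $I+N$ and $I-N^\tp$, truncated in the first and last layers. The implied constant is absolute.
\end{proposition}
\begin{proof}
Let $T_1=I+N$ and $T_2=I-N^\tp$. Limits of $DT_1D^{-1}$, $D\in\cD$, include all unit upper bidiagonal matrices with nonnegative superdiagonal. Limits of $DT_2D^{-1}$ include all unit lower bidiagonal matrices with nonpositive subdiagonal. Both families contain $I$, which we may insert to keep the factors alternating. For $0\le\theta<\pi$,
\[
\begin{bmatrix}\cos\theta&\sin\theta\\-\sin\theta&\cos\theta\end{bmatrix}
=\begin{bmatrix}1&\tan\frac\theta2\\0&1\end{bmatrix}
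\begin{bmatrix}1&0\\-\sin\theta&1\end{bmatrix}
\begin{bmatrix}1&\tan\frac\theta2\\0&1\end{bmatrix},
\]
and every plane rotation is the square of one of these. So a round of simultaneous rotations in disjoint pairs of adjacent coordinates takes six factors. Every member of $\SO(w)$ is a product of $2w-3$ rounds, by the parallel Givens reduction of \citet{SK}, which eliminates entry $(i,j)$, $i>j$, in round $w-i+2j-1$. For $B\in\GL_w^+$, apply this to the singular value decomposition of $T_2^{-1}BT_1^{-1}$. Lemma~\ref{lem:lin} completes the proof.
\end{proof}

The simulating networks have $O(kw^2)$ parameters and need $O(kw^2)$ operations, whatever the accuracy. These are the orders for the fully connected network itself.

\section{Conclusion}

The factors in a Toeplitz, Hankel, or LU decomposition of a continuous function can be chosen once and for all, with the function recorded in the biases and two scales. For smooth monotone activations this costs no width. Several questions remain. Is the extra neuron for piecewise linear activations necessary for universality? Can the piecewise $C^2$ assumption in Theorem~\ref{thm:frozen} be relaxed to that of Corollary~\ref{cor:two}? How deep must a frozen network be to reach a given accuracy?

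\end{document}
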